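# How much can inertia accelerate the projection and contraction algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal convergence exponent of the two inertial projection and contraction algorithms on smooth convex minimization problems. With suitable parameters, the objective error after $N$ steps is $O(N^{-3/2})$. For constant step size and relaxation parameter, no predetermined inertial sequence in $[0,1]$ improves this by more than a factor of order $\sqrt{\log N}$. On strongly convex problems with condition number $\kappa$, the best linear rate with constant parameters is $1-\Theta(\kappa^{-2/3})$. The obstacle to Nesterov's rates is the adaptive step length that defines these algorithms.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. The variational inequality (VI) problem asks for $x^*\in C$ with
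$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$

Korpelevich's extragradient method [10] solves (1.1) by a prediction and a correction with the same step size. In the projection and contraction algorithms (PC-algorithms) of He [9] and Sun [13], the correction is rescaled by a factor computed from the iterates. Cai *et al.* [4] proved an $O(1/N)$ rate for averages of their iterates. Inertial versions were introduced by Dong, Cho, Zhong and Rassias [6] and by Dong, Gibali, Jiang and Ke [7].

**Algorithm 1.1** (inertial PC-algorithms; iPC I-2 and iPC II-2 in [7]). Let $x^{-1},x^0\in\mathcal H$, $\alpha_k\in[0,1]$, $\beta_k\in(0,1/L)$ and $\gamma\in(0,2)$. Compute
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad y^k=P_C(w^k-\beta_kF(w^k)),$$
$$d^k=w^k-y^k-\beta_k(F(w^k)-F(y^k)),\qquad \rho_k=\frac{\langle w^k-y^k,d^k\rangle}{\|d^k\|^2},$$
and then
$$\text{(I)}\quad x^{k+1}=w^k-\gamma\rho_kd^k\qquad\text{or}\qquad\text{(II)}\quad x^{k+1}=P_C(w^k-\gamma\rho_k\beta_kF(y^k)).$$
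If $d^k=0$, then $w^k=y^k$ and we put $\rho_k=1$. The feasible output is $p^{k+1}=y^k$ in (I) and $p^{k+1}=x^{k+1}$ in (II).

**Theorem 1.2** ([7, Section 5]). *If (1.1) is solvable, $\beta_k=\beta$ and $\sum_k\alpha_k\|x^k-x^{k-1}\|<\infty$, then $\{x^k\}$ converges weakly to a solution.*

In the sparse recovery experiments of [7], inertia cuts the iteration count several-fold, although the proved rate remains $O(1/N)$. Those test problems satisfy the following conditions, which we assume throughout.

**Condition 1.3.** $F=\nabla f$, where $f$ is convex. We write $\mu\ge0$ for a strong convexity constant of $f$, and $\kappa=L/\mu$ if $\mu>0$.

**Condition 1.4.** The solution set $SOL(C,F)$ is nonempty. We write $f^*=\min_Cf$.

The purpose of this paper is to find out how much inertia can gain under these conditions. The answer lies strictly between no acceleration and full acceleration.

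- Both algorithms attain $f(p^N)-f^*\le38L\|x^0-x^*\|^2N^{-3/2}$ (Theorem 3.4). For all constant $\beta,\gamma$ and every predetermined sequence $\{\alpha_k\}$, the worst case is at least of order $N^{-3/2}/\sqrt{\log N}$ (Theorem 5.3).
- The best linear rate with constant parameters is $1-\Theta(\kappa^{-2/3})$ (Theorems 3.5 and 4.3).
- For $\gamma=1$ and $\beta L\le1/5$, the threshold for safe constant inertia is $1-\Theta(\beta^2L^2)$, without any summability assumption (Theorems 3.3 and 4.2).
- For any fixed $\beta$ and $\gamma$, Nesterov's inertial sequence has a worst-case error that grows exponentially with $N$ (Corollary 5.4).

The mechanism is as follows. An inertial iteration resembles a particle in a potential well, and $\rho_k$ multiplies the force. A convex function can make $\rho_k$ slightly larger while the particle falls than while it climbs. The particle then gains energy unless there is enough friction.

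Our upper bounds adapt the energy arguments of [1, 3, 5, 12]. Vasin *et al.* [15] obtain complexity of order $\sqrt\kappa+\delta\kappa$ for an accelerated method with relative gradient error $\delta$. Such a bound would give no gain here, since $\delta\approx\beta L$ and the effective condition number is $\kappa/(\beta L)$.

The closest lower bounds concern the heavy ball method. Goujaud *et al.* [8] showed that each constant tuning either cycles or is slow on a quadratic, and we borrow this dichotomy. Their rotationally symmetric cycles would make $\rho_k$ constant, so we need a different construction. Ma and Zhang [11] excluded Nesterov's rate for predetermined heavy ball schedules.

Section 2 collects auxiliary lemmas, and Section 3 proves the upper bounds. Section 4 constructs cycles, and Section 5 treats arbitrary inertial sequences. Section 6 returns to sparse signal recovery.

## 2. Preliminaries

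We use standard facts from [2] on projections, Moreau envelopes and weak convergence. We also use the Baillon–Haddad inequality $\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle$. Put $\nu_k=\beta_kL$.

**Lemma 2.1.** *The vector $m^k=w^k-y^k-\rho_kd^k$ is orthogonal to $d^k$, and*
$$1\le\rho_k\le\frac1{1-\nu_k},\qquad\|m^k\|\le\frac{\nu_k}{2(1-\nu_k)}\|d^k\|.$$

*Proof.* Omit $k$ and assume $d\ne0$. Orthogonality is the definition of $\rho$. With $e=w-y=\rho d+m$, the Baillon–Haddad inequality reads $\|e-d\|^2\le\nu\langle e-d,e\rangle$. Equivalently,
$$\|m\|^2\le(\rho-1)\Big(\frac1{1-\nu}-\rho\Big)\|d\|^2,$$
which gives both estimates. $\Box$

The next lemma is the interpolation theorem of Taylor *et al.* [14]. We include its proof because we need the last assertion.

**Lemma 2.2.** *Let finitely many triples $(z_i,g_i,\phi_i)$ satisfy*
$$\phi_j-\phi_i-\langle g_i,z_j-z_i\rangle\ge\frac1{2\ell}\|g_j-g_i\|^2\qquad\forall i,j.$$
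*Then some convex $f$ with $\ell$-Lipschitz gradient has $f(z_i)=\phi_i$ and $\nabla f(z_i)=g_i$. Moreover, all its gradients lie in the convex hull of the $g_i$.*

*Proof.* Put $\hat z_i=z_i-g_i/\ell$ and
$$h(x)=\max_i\big\{\phi_i-\|g_i\|^2/(2\ell)+\langle g_i,x-\hat z_i\rangle\big\}.$$
The hypothesis says that the $i$-th term is maximal at $\hat z_i$, so $g_i\in\partial h(\hat z_i)$. Take the Moreau envelope $f(x)=\min_u\{h(u)+\frac\ell2\|x-u\|^2\}$, whose gradients are subgradients of $h$. $\Box$

**Lemma 2.3.** *There is $c>0$ such that, for $t\ge s\ge0$ and $\theta\in[0,1]$, the following hold in $L^2([1,2],d\xi)$:*
$$\|\sin t\xi-\sin s\xi\|\ge c(t-s)\ \text{ if }t-s\le1,\qquad\|\sin t\xi-\theta\sin s\xi\|\ge c\ \text{ if }t-s\ge1.$$

*Proof.* The first difference equals $2\cos(\frac{t+s}2\xi)\sin(\frac{t-s}2\xi)$, and $\inf_r\int_1^2\cos^2r\xi\,d\xi>0$.

Suppose the second norm tends to zero along a sequence, and pass to subsequences. If $t$ stays bounded, the limit contradicts the linear independence of sines with different frequencies. If $t\to\infty$, the squared norm is
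$$\tfrac12+\theta^2\int_1^2\sin^2s\xi\,d\xi-\theta\int_1^2\cos((t-s)\xi)\,d\xi+o(1).$$
This is at least $\frac12+o(1)$ if $t-s\to\infty$. If $t-s\to h\ge1$ and $\theta\to\theta_0$, it tends to $\frac12\int_1^2|1-\theta_0e^{ih\xi}|^2d\xi>0$. $\Box$

## 3. Convergence rates of the inertial PC-algorithms

In this section $\gamma=1$, the sequence $\{\beta_k\}$ is nonincreasing and $\nu_k\le1/5$. All statements hold for both (I) and (II). Fix $x^*\in SOL(C,F)$ and set
$$s^k=w^k-x^{k+1},\quad v^k=x^k-x^{k-1},\quad K_k=\tfrac12\|v^k\|^2,\quad h_k=\tfrac12\|x^k-x^*\|^2,$$
$$\Psi_{k+1}=\beta_k(f(p^{k+1})-f^*)+\tfrac18\|s^k\|^2.$$

**Lemma 3.1.** *We have $\|x^{k+1}-y^k\|\le\nu_k\|s^k\|$ and, for every $z\in C$,*
$$\beta_k(f(p^{k+1})-f(z))+\frac{\beta_k\mu}2\|z-y^k\|^2\le\frac1{\rho_k}\langle s^k,x^{k+1}-z\rangle+\frac{\nu_k^3}2\|s^k\|^2.\tag{3.1}$$

*Proof.* Omit $k$ and write $x^+=x^{k+1}$. The vector $d-\beta F(y)$ is normal to $C$ at $y$, and Lemma 2.1 gives $\|m\|\le\frac58\nu\|d\|$.

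In case (I), $s=\rho d$ and $x^+-y=m$, which proves the first claim. Also
$$\beta\langle F(y),y-z\rangle\le\langle d,y-z\rangle=\langle d,x^+-z\rangle,$$
and the strong convexity inequality at $y$ gives (3.1).

In case (II), $y=P_C(y+\rho d-\rho\beta F(y))$, so $\|x^+-y\|\le\|m\|$. Hence $\|s\|\ge\|w-y\|-\|m\|\ge\frac78\|d\|$, which proves the first claim. Smoothness and strong convexity at $y$ give
$$f(x^+)-f(z)+\tfrac\mu2\|z-y\|^2\le\langle F(y),x^+-z\rangle+\tfrac L2\|x^+-y\|^2.$$
The projection inequality $\rho\beta\langle F(y),x^+-z\rangle\le\langle s,x^+-z\rangle$ completes the proof. $\Box$

**Lemma 3.2.** *For $k\ge1$ and $k\ge0$, respectively,*
$$\Psi_{k+1}+(1-2\nu_k^2)K_{k+1}\le\Psi_k+\alpha_k^2K_k,\tag{3.2}$$
$$\Psi_{k+1}+(1+\tfrac12\beta_k\mu)h_{k+1}\le h_k+\alpha_k(h_k-h_{k-1})+2\alpha_kK_k.\tag{3.3}$$

*Proof.* Take $z=p^k$ in (3.1). We have $0\le1-1/\rho_k\le\nu_k$, $\|x^k-p^k\|\le\frac15\|s^{k-1}\|$ and $v^{k+1}+s^k=\alpha_kv^k$. Therefore
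$$\begin{aligned}\rho_k^{-1}\langle s^k,x^{k+1}-p^k\rangle&\le\langle s^k,v^{k+1}\rangle+\nu_k\|s^k\|\|v^{k+1}\|+\tfrac15\|s^k\|\|s^{k-1}\|\\&\le\alpha_k^2K_k-(1-2\nu_k^2)K_{k+1}-\big(\tfrac14-\tfrac1{10}\big)\|s^k\|^2+\tfrac1{10}\|s^{k-1}\|^2.\end{aligned}$$
Since $\frac14-\frac1{10}-\frac1{250}\ge\frac18$ and $\beta_k\le\beta_{k-1}$, we obtain (3.2).

Next take $z=x^*$. The left side of (3.1) is nonnegative and $1\le\rho_k\le5/4$, so it is at most
$$\langle s^k,x^{k+1}-x^*\rangle+\nu_k^3\|s^k\|^2=\tfrac12\|w^k-x^*\|^2-h_{k+1}-(\tfrac12-\nu_k^3)\|s^k\|^2.$$
Now use $\|y^k-x^*\|^2\ge h_{k+1}-\nu_k^2\|s^k\|^2$ and
$$\tfrac12\|w^k-x^*\|^2=h_k+\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)K_k.\qquad\Box$$

**Theorem 3.3.** *If $\beta_k=\beta$ and $\alpha_k\le\bar\alpha<\sqrt{1-2\beta^2L^2}$, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Summing (3.2) gives $\sum K_k<\infty$. By (3.3),
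$$(h_{k+1}-h_k)_+\le\bar\alpha(h_k-h_{k-1})_++2K_k.$$
These positive parts are thus summable, and $h_k$ converges for every $x^*$. Then (3.3) gives $\Psi_k\to0$. Consequently $f(p^k)\to f^*$ and $p^k-x^k\to0$, so every weak cluster point is a solution. Opial's lemma applies. $\Box$

For the rates, let $\alpha_k=(t_k-1)/t_{k+1}$ with $t_k\ge1$, and define
$$\begin{aligned}Z_k&=h_k+(t_k-1)(h_k-h_{k-1})+2t_k(t_k-1)K_k\\&=\tfrac12\|x^k-x^*+(t_k-1)v^k\|^2+t_k(t_k-1)K_k\ge0.\end{aligned}$$
Write $t=t_{k+1}$. Adding $2t^2$ times (3.2) to $t$ times (3.3) gives, for $k\ge1$,
$$(2t^2+t)\Psi_{k+1}+Z_{k+1}+2t(1-2\nu_k^2t)K_{k+1}+\tfrac12t\beta_k\mu h_{k+1}\le2t^2\Psi_k+Z_k.\tag{3.4}$$

**Theorem 3.4.** *Let $\alpha_k=k/(k+6)$. Take either the constant step $\beta L=\min\{1/5,N^{-1/2}\}$ or the steps $\beta_kL=\min\{1/5,(k+1)^{-1/2}\}$. Then, for $N\ge1$,*
$$f(p^N)-f^*\le\frac{38L\|x^0-x^*\|^2}{N^{3/2}}.$$

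*Proof.* Take $t_k=1+k/5$. Then $2t_{k+1}^2\le2t_k^2+t_k$, and $2\nu_k^2t_{k+1}\le1$ for $k<N$. By (3.4), $\mathcal E_k=(2t_k^2+t_k)\Psi_k+Z_k$ is nonincreasing for $1\le k\le N$.

Since $\alpha_0=0$, we have $K_1\le4\Psi_1$, and (3.3) gives $\Psi_1+h_1\le h_0$. Thus $\mathcal E_1\le6\Psi_1+h_1\le6h_0$, and
$$f(p^N)-f^*\le\frac{75\|x^0-x^*\|^2}{2\beta_{N-1}(N+5)^2}.$$
Finally, $\max\{5,\sqrt N\}\,N^{3/2}\le(N+5)^2$. $\Box$

**Theorem 3.5.** *If $\mu>0$, $\beta_kL=\kappa^{-1/3}/5$ and $\alpha_k=1-\kappa^{-2/3}$, then*
$$\|x^k-x^*\|^2=O\big((1+\kappa^{-2/3}/20)^{-k}\big)\qquad(k\to\infty).$$

*Proof.* Take $t_k=t=\kappa^{2/3}$ and $\mathcal E_k=2t^2\Psi_k+Z_k$. Then $\mathcal E_k\le2t^2\Psi_k+3t^2K_k+2h_k$, and (3.4) gives
$$\mathcal E_k-\mathcal E_{k+1}\ge t\Psi_{k+1}+tK_{k+1}+\frac{h_{k+1}}{10t}\ge\frac{\mathcal E_{k+1}}{20t}.$$
Hence $\mathcal E_k$ decays at the stated rate, and $h_{k+1}\le10t\mathcal E_k$. $\Box$

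**Remark 3.6.** If $\rho_k$ is replaced by $1$ in (II), we get the inertial extragradient method. There $\|x^{k+1}-y^k\|\le\|s^k\|/4$, and the same proofs give (3.2) and (3.4) without the terms in $\nu_k^2$. The fixed step $\beta=1/(5L)$ then yields $O(N^{-2})$. The lower bounds below are therefore caused by $\rho_k$.

## 4. Construction of cycles

In Sections 4 and 5, $C=\mathcal H$, and $\beta_k=\beta\in(0,1/L)$ and $\gamma\in(0,2)$ are arbitrary. Both algorithms become
$$a^k=\nabla f(w^k),\qquad b^k=\nabla f(w^k-\beta a^k),\qquad x^{k+1}=w^k-\gamma\beta\frac{\langle a^k,b^k\rangle}{\|b^k\|^2}b^k.\tag{4.1}$$

Let $\varepsilon>0$ be small, and put $\sigma=\gamma\beta L$ and $\omega=\varepsilon\sigma\le2\varepsilon$. Multiplying $f$ and $L$ by a constant and dividing $\beta$ by it leaves (4.1) unchanged. We may therefore assume
$$\gamma\beta=\omega^2,\qquad L=\frac1{\varepsilon\omega},\qquad\frac{\omega^2}2\le\beta\le\varepsilon\omega.\tag{4.2}$$
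Within the constructions, $c>0$ and the constants in $O(\cdot)$ are absolute and independent of $\varepsilon$.

For triples $\Theta=(z,g,\phi)$ and $\Theta'=(z',g',\phi')$, define the *slack*
$$S(\Theta,\Theta')=\phi-\phi'-\langle g',z-z'\rangle-\frac2L\|g-g'\|^2.$$
If all slacks are nonnegative, Lemma 2.2 applies with $\ell=L/4$.

### 4.1. Prescribing the step lengths

The index set is either $\{0,\dots,n\}$ with $A_k=(1+\omega^2)^{k/2}$, or $\mathbb Z/n\mathbb Z$ with $A_k=1$ and the cyclic distance $|j-k|$. Put
$$D_{jk}=\max\{A_j,A_k\}\min\{\omega|j-k|,1\},$$
and call $j,k$ *close* if $\omega|j-k|\le1$.

Consider a trajectory written as
$$v_k=u_k-u_{k-1},\qquad w_k=u_k+\alpha_kv_k,\qquad u_{k+1}=w_k-\omega^2q_k.\tag{4.3}$$
Given numbers $0\le r_k=O(1)$, set $\rho_k=(1-\omega r_k)^{-1}$ and $b_k=q_k/\rho_k$. Let $\pi_k$ be the component of $b_k$ orthogonal to $v_k$, and define
$$\Delta_k=(\rho_k-1)\frac{\|b_k\|^2}{\|\pi_k\|^2}\pi_k,\qquad a_k=b_k+\Delta_k,\qquad y_k=w_k-\beta a_k,$$
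with $\Delta_k=0$ if $r_k=0$. Then $\langle a_k,b_k\rangle=\rho_k\|b_k\|^2$. So (4.1) maps $w_k$ to $u_{k+1}$ whenever $\nabla f(w_k)=a_k$ and $\nabla f(y_k)=b_k$.

To assign function values, take a self-adjoint operator $H$ with $\frac12I\le H\le5I$ and set
$$e_k=b_k-Hw_k,\qquad V_0=0,\qquad V_{k+1}=V_k+\langle e_k,w_{k+1}-w_k\rangle.$$
With $\varphi_k=\frac12\langle Hw_k,w_k\rangle+V_k$, the two triples of index $k$ are
$$(w_k,\ a_k,\ \varphi_k),\qquad\big(y_k,\ b_k,\ \varphi_k-\beta\langle a_k,b_k+\tfrac12\Delta_k\rangle\big).\tag{4.4}$$

**Lemma 4.1.** *Assume that:*

1. *$\|w_k\|=O(A_k)$ and $cD_{jk}\le\|w_j-w_k\|=O(D_{jk})$;*
2. *$\|e_k\|=O(\omega A_k)$, and $\|e_j-e_k\|=O(\varepsilon D_{jk})$ for close $j,k$;*
3. *$V_k=O(\sqrt\varepsilon A_k^2)$, and $V_n=V_0$ in the cyclic case;*
4. *$\|\pi_k\|\ge cA_k$ whenever $r_k>0$, and the product of the $\alpha_i$ between close indices is at least $1/2$.*

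*If $\varepsilon$ is small enough, triples of indices $j\ne k$ have slack at least $cD_{jk}^2$. The two triples of index $k$ have slack at least $c\beta\omega r_kA_k^2$, in either order.*

*Proof.* The assumptions give $\|q_k\|=O(A_k)$, $\|\Delta_k\|=O(\omega r_kA_k)$ and $\langle\Delta_k,b_k\rangle\ge c\omega r_kA_k^2$. For the two triples of index $k$, both slacks equal
$$\frac\beta2\langle a_k,\Delta_k\rangle-\frac2L\|\Delta_k\|^2\ge c\beta\omega r_kA_k^2-O(\varepsilon\omega^3r_kA_k^2).$$
As $\beta\ge\omega^2/2$, the second assertion follows.

Let $j\ne k$, $A=\max\{A_j,A_k\}$ and $D=D_{jk}\ge\omega A$. We claim that
$$V_j-V_k-\langle e_k,w_j-w_k\rangle=O(\sqrt\varepsilon D^2),\qquad\langle\Delta_k,w_j-w_k\rangle=O(\omega D^2).\tag{4.5}$$
If $j,k$ are not close, then $D=A$ and both estimates are immediate.

Suppose they are close. The first expression is $\pm\sum_i\langle e_i-e_k,w_{i+1}-w_i\rangle$, a sum of $|j-k|$ terms of size $O(\varepsilon D\omega A)$. For the second, use $\Delta_k\perp v_k$ and $v_{i+1}=\alpha_iv_i-\omega^2q_i$. Iterating forwards or backwards from $k$ gives
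$$\langle\Delta_k,v_i\rangle=O(\omega^3|j-k|A^2)$$
for $i$ between $j$ and $k$. Since $w_j-w_k=(u_j-u_k)+\alpha_jv_j-\alpha_kv_k$, summation proves (4.5).

Now let $\Theta=(z,g,\phi)$ have index $j$ and $\Theta'=(z',g',\phi')$ have index $k$. By (4.2), both $\|z-w_j\|$ and $\|z'-w_k\|$ are $O(\varepsilon D)$. Also
$$\phi=\varphi_j+\langle b_j,z-w_j\rangle+O(\varepsilon D^2),$$
and likewise for $\phi'$. Since $g'-b_k\in\{0,\Delta_k\}$, (4.5) gives $\langle g'-b_k,z-z'\rangle=O(\varepsilon D^2)$. Finally, $\|b_j-b_k\|$ and $\|g-g'\|$ are $O(D)$. Hence
$$\begin{aligned}S(\Theta,\Theta')&=\varphi_j-\varphi_k-\langle b_k,w_j-w_k\rangle+\langle b_j-b_k,z-w_j\rangle+O(\varepsilon D^2)\\&=\tfrac12\langle H(w_j-w_k),w_j-w_k\rangle+O(\sqrt\varepsilon D^2)\ \ge\ cD^2.\qquad\Box\end{aligned}$$

### 4.2. Cycles and the optimal linear rate

**Theorem 4.2.** *There are absolute constants $c_0,c_1>0$ with the following property. If $\alpha_k=\alpha\ge1-c_0\sigma^2$ and $\kappa\ge c_1/\sigma$, then (4.1) has a nonconstant periodic orbit for some $f:\mathbb R^2\to\mathbb R$ that is $(L/\kappa)$-strongly convex and has $L$-Lipschitz gradient.*

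*Proof.* Fix a small $\varepsilon_0$. Take $n=\lceil2\pi/(\varepsilon_0\sigma)\rceil$ and $\omega=2\pi/n$, so that $\varepsilon=\omega/\sigma\in[\varepsilon_0/2,\varepsilon_0]$. With $c_0=\varepsilon_0^2/4$, we have $1-\alpha=\theta\omega^2$ for some $\theta\in[0,1]$.

Let $H=I$ and $t_k=\omega k$. For $J\in[3,9]$, put
$$X(t)=(\sqrt3\cos t,\ \sin t),\qquad u_k=X(t_k),\qquad r_k=J(2+\sin2t_k).$$
Evaluating $X$ and $X'$ at $t_k$, we get from (4.3)
$$w_k=X+\omega X'+O(\omega^2),\qquad q_k=X-\theta\omega X'+O(\omega^2),$$
$$e_k=-\omega\big((1+\theta)X'+r_kX\big)+O(\omega^2).$$
Since $\int_0^{2\pi}\|X'\|^2dt=4\pi$ and $\langle X,X'\rangle=-\sin2t$,
$$V_n-V_0=\pi\omega\big(J-4(1+\theta)\big)+O(\omega^2).$$
This quantity is continuous in $J$ and changes sign on $[3,9]$. Choose $J$ at which it vanishes. As $V_k=O(\omega)$, assumption 3 of Lemma 4.1 holds.

Assumption 1 holds because the $w_k$ sample a curve within $O(\omega)$ of the ellipse $X$ in the $C^1$ norm. Assumption 2 follows from the formula for $e_k$. Assumption 4 follows from $\det(X,X')=\sqrt3$ and $\alpha\ge1-\omega^2$.

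Since $r_k\ge3$ and $\beta\le\omega$, Lemma 4.1 gives $S(\Theta,\Theta')\ge\mu_0\|z-z'\|^2$ for all pairs, with an absolute $\mu_0\in(0,1]$. Subtract the values and gradients of $\frac{\mu_0}2\|\cdot\|^2$ from the triples. The new triples satisfy the inequalities of Lemma 2.2 for $\ell=L/2$, with margin at least
$$S(\Theta,\Theta')-\Big(\frac{\mu_0}2+\frac{2\mu_0^2}L\Big)\|z-z'\|^2\ge0.$$
Interpolate them and add the quadratic back. The resulting function is $\mu_0$-strongly convex, has $L$-Lipschitz gradient, and has $\{u_k\}$ as an orbit. Finally $L/\mu_0\le c_1/\sigma$ with $c_1=4/(\mu_0\varepsilon_0^2)$. $\Box$

**Theorem 4.3.** *There is an absolute $c_2$ such that, for every $\kappa\ge1$ and all constant $\alpha,\beta,\gamma$, some problem in $\mathbb R^2$ with constants $L$ and $\mu=L/\kappa$ has an orbit satisfying*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\ge1-c_2\kappa^{-2/3}.$$

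*Proof.* Taking $c_2\ge c_1$, we may assume $\kappa^{2/3}\ge c_1$. For $f=\frac\mu2\|x\|^2$ on $\mathbb R^2=\mathbb C$, the iteration is $x^{k+1}=(1-\sigma/\kappa)w^k$. Its characteristic roots satisfy
$$(1-z_1)(1-z_2)=\sigma/\kappa,\qquad(1-z_1)+(1-z_2)\ge1-\alpha.$$
The root $z_1$ nearer to $1$ gives an orbit $x^k=z_1^{k+1}$ with
$$1-|z_1|\le\min\Big\{\sqrt{\sigma/\kappa},\ \frac{2\sigma}{\kappa(1-\alpha)}\Big\}.$$
If $\sigma\le\kappa^{-1/3}$, the first bound suffices. Otherwise $\kappa\ge c_1/\sigma$. Then either Theorem 4.2 gives a cycle, or $1-\alpha>c_0\sigma^2$ and the second bound is at most $2\kappa^{-2/3}/c_0$. $\Box$

## 5. Arbitrary inertial sequences

Fix $N$, $\beta$, $\gamma$ and $\alpha_0,\dots,\alpha_{N-1}\in[0,1]$. Define
$$W_N=\sup\frac{\min\{f(x^N),f(y^{N-1})\}-f^*}{L\operatorname{dist}(x^0,SOL(C,F))^2}.$$
The supremum runs over finite-dimensional unconstrained problems satisfying Conditions 1.3 and 1.4, with $x^{-1}=x^0\notin SOL(C,F)$.

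We show that a single long interval with little friction makes $W_N$ large. The first step is to construct a growing trajectory.

**Lemma 5.1.** *Let $\varepsilon$ be small, $n\ge\omega^{-2}/2$ and $\sum_{k=0}^n(1-\alpha_k)\le\varepsilon$. There is a trajectory satisfying the assumptions of Lemma 4.1 on $\{0,\dots,n\}$, with $u_1=0$, $\|u_2\|=O(\omega)$ and $r_n\ge1$. Both its triples of index $0$ equal $\Theta_0=(0,0,0)$.*

*Proof.* Work in $U=L^2([1,2],\mathfrak m)$, where $\mathfrak m$ is Lebesgue measure plus a unit mass at $\xi=1$. The atom will supply energy, and the continuous part will keep the trajectory away from its own past. Put $X(t)=\sin t\xi\in U$, $t_k=\omega k$ and $\lambda=\sqrt{1+\omega^2}$. Let $H$ be multiplication by
$$\omega^{-2}(1+\lambda^2-2\lambda\cos\omega\xi)=\xi^2+O(\omega^2).$$

With respect to Lebesgue measure alone, as $t\to\infty$,
$$\|\xi^2X\|^2\to\tfrac{31}{10},\qquad\|X'\|^2\to\tfrac76,\qquad\langle\xi^2X,X'\rangle\to0.$$
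So there is an absolute $t_*\ge1$ such that, in $U$,
$$\|X'(t)\|\ge1,\qquad\operatorname{dist}(\xi^2X(t),\mathbb RX'(t))\ge1\qquad(t\ge t_*).\tag{5.1}$$
Set
$$\chi(t)=\min\{(t-t_*)_+,1\},\qquad J=\tfrac12\int(\xi^2+\xi^4)\,d\mathfrak m,\qquad R(t)=4J(2-\sin2t).$$
Start (4.3) from $u_0=-\omega\xi$ and $v_0=\omega\xi/\alpha_0$, with
$$q_k=Hw_k-\chi(t_k)(I+H)v_k,\qquad r_k=\chi(t_k)R(t_k).$$
Then $w_0=q_0=u_1=0$, $u_2=O(\omega)$, $r_0=0$ and $r_n\ge1$.

*Asymptotics.* Pointwise in $\xi$,
$$u_{k+1}=2\lambda\cos(\omega\xi)u_k-\lambda^2u_{k-1}+\theta_kv_k,$$
where
$$\theta_k=-(1-\alpha_k)(1-\omega^2H)-\omega^2(1-\chi(t_k))(1+H),\qquad\sum_k|\theta_k|=O(\varepsilon).$$
Let $\zeta_k=u_k-\lambda e^{-i\omega\xi}u_{k-1}$. Then $\operatorname{Im}\zeta_k=\lambda\sin(\omega\xi)u_{k-1}$ and $\operatorname{Re}\zeta_k=v_k+O(\omega|\zeta_k|)$. Moreover,
$$\zeta_{k+1}=\lambda e^{i\omega\xi}\zeta_k+\theta_kv_k=\lambda e^{i\omega\xi}\zeta_k\big(1+O(|\theta_k|)\big).$$
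Hence $\zeta_k=\omega\xi A_ke^{it_k\xi}(1+O(\varepsilon))$. Uniformly in $k$ and $\xi$, this gives
$$w_k=A_k\big(X(t_k)+O(\varepsilon)\big),\qquad v_k=\omega A_k\big(X'(t_k)+O(\varepsilon)\big),\tag{5.2}$$
$$w_{k+1}-w_k=\omega A_k\big(X'(t_k)+O(\varepsilon)\big).\tag{5.3}$$

*Assumptions 1, 2 and 4.* For close indices, summing (5.3) gives
$$w_j-w_k=A_k(X(t_j)-X(t_k))+O(\varepsilon D_{jk}).$$
For the other pairs $j>k$, we have $w_j-w_k=A_j\big(X(t_j)-(A_k/A_j)X(t_k)+O(\varepsilon)\big)$. Lemma 2.3 proves assumption 1 in both cases.

Assumption 4 follows from (5.1), (5.2) and $\prod\alpha_i\ge1-\varepsilon$. Next,
$$e_k=-\omega A_k\big(E(t_k)+O(\varepsilon)\big),\qquad E=\chi\,\big((1+\xi^2)X'+R\xi^2X\big).$$
The function $E$ is bounded and Lipschitz, and $\omega A_k\le D_{jk}$ for $j\ne k$. This proves assumption 2.

*Assumption 3.* Integration by parts shows that the oscillatory Lebesgue integrals in $\langle E,X'\rangle$ are $O(1/(1+t))$. Therefore
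$$\begin{aligned}\langle E(t),X'(t)\rangle&=J+\cos2t+\tfrac12R(t)\sin2t+O\big(\tfrac1{1+t}\big)\\&=\cos2t+4J\sin2t+J\cos4t+O\big(\tfrac1{1+t}\big).\end{aligned}$$
The choice of $R$ has cancelled the constant term. Now
$$V_k=-\omega^2\sum_{i<k}A_i^2\big(\langle E(t_i),X'(t_i)\rangle+O(\varepsilon)\big),\qquad\omega^2\sum_{i<k}A_i^2\le A_k^2.$$
The trigonometric terms give geometric sums and contribute $O(\omega A_k^2)$. Splitting at $t_i=\omega^{-1/2}$ shows that the terms $O(1/(1+t_i))$ contribute $O(\sqrt\omega A_k^2)$. Thus $V_k=O(\sqrt\varepsilon A_k^2)$. $\Box$

**Theorem 5.2.** *There is an absolute $\varepsilon>0$ such that the following holds with $\omega=\varepsilon\sigma$. If $\sum(1-\alpha_k)\le\varepsilon$ over some $T\ge\omega^{-2}$ consecutive indices in $\{0,\dots,N-1\}$, then*
$$W_N\ge\frac{\varepsilon\omega^7}{64N^6}\,e^{\omega^2T/4}.$$

*Proof.* Let $m=\lceil1/\omega\rceil$. Shift the step numbers so that the interval is $1-m,\dots,n+1$. Then $n\ge T/2$, and we take the trajectory of Lemma 5.1.

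We work in $\mathbb R\times U\times\mathbb R$ with coordinates $(\tau,u,\eta)$, starting at rest at the origin. The coordinate $\tau$ will launch the trajectory at the right time, and $\eta$ will preserve its growth until the last step. Slacks add over the three components.

*Step 1: the first coordinate.* Put $B=\omega^{-2}$. At both query points of step $k$, prescribe the $\tau$-derivative $2B$ if $k\le0$, $B$ if $k=1$, and $0$ if $2\le k\le n$. Run this coordinate with $\rho_k=1$ for $k\le1$; Step 2 justifies this value.

The positions $\tau_k$ are nonincreasing and travel at most $2N^2$. Each of the steps $1-m,\dots,0$ adds $2$ to the speed. Thus $\tau_1-\tau_2$ and $\tau_2-\tau_3$ are at least $2m(1-\varepsilon)\ge1/\omega$.

The query points of step $k$ lie within $4\beta B\le4\varepsilon/\omega$ of $\tau_{k+1}$. So the three groups $k\le0$, $k=1$ and $k\ge2$ are separated by gaps of at least $1/(2\omega)$.

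Assign values using the convex piecewise linear function with slopes $0,B,2B$, minimum $0$ and breakpoints in the middle of the gaps. The $\tau$-slack is zero within each group. Between groups it is at least
$$\frac B{4\omega}-\frac{8B^2}L\ge\frac1{8\omega^3}.\tag{5.4}$$

*Step 2: launching the trajectory.* Put $g_*=-u_2/\omega^2$, so $\|g_*\|=O(1/\omega)$. Prescribe the following $u$-triples:

- $\Theta_0$ at both query points of the steps $k\le0$;
- $(0,g_*,0)$ and $(-\beta g_*,g_*,-\beta\|g_*\|^2)$ at step $1$;
- the triples (4.4) at the steps $2\le k\le n$.

For $k\le1$, the two full gradients of step $k$ agree, so $\rho_k=1$. Step $1$ moves $u$ from $u_1=0$ to $u_2$. After that the $\tau$-derivative is zero, and the algorithm follows the trajectory. Add one further triple at $(\tau,u)=(\tau_3,0)$, with zero gradient and zero value. It belongs to the group $k\ge2$.

By Lemma 4.1, all slacks not involving step $1$ are nonnegative. The two triples of step $1$ have slack zero with each other.

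Any other $u$-triple $(z,g,\phi)$ has $\|z\|+\|g\|=O(D)$, where $D=D_{j0}$ and $j$ is its index in Lemma 5.1 ($D=0$ for $\Theta_0$). Replacing $\Theta_0$ by a $u$-triple of step $1$ therefore changes the slack with it, in either order, by $O((D+1)/\omega)$. By (5.4), the total slack is at least
$$\frac1{8\omega^3}+cD^2-O\Big(\frac{D+1}\omega\Big)\ge\frac c2D^2.$$
So all slacks are nonnegative. Those between the second triple of step $n$ and any other triple are at least $c\omega^3A_n^2$.

*Step 3: preserving the growth.* Place all these points at $\eta=0$. Give them $\eta$-derivative zero, except for the value $-\Gamma$ at the second triple of step $n$, where $\Gamma=\omega A_n$. The affected slacks decrease by $2\Gamma^2/L=2\varepsilon\omega^3A_n^2$, so they stay nonnegative.

Replace $U$ by the finite-dimensional span of the data. Lemma 2.2 gives a convex interpolant $f_0\ge0$ with $(L/4)$-Lipschitz gradient and $\partial_\eta f_0\le0$ everywhere. Define
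$$f=f_0+\psi(\eta),\qquad\psi(\eta)=\int_0^\eta\min\{s_+,\delta\}\,ds,\qquad\delta=\frac{\omega^2\Gamma}{4N^2}.$$
This function interpolates the same triples. It has $f^*=0$ and a minimizer within $2N^2$ of the starting point. Its gradient is $(L/2)$-Lipschitz, so $1\le\rho_k\le2$ at every step by Lemma 2.1.

Step $n$ raises $\eta$ from $0$ to at least $\omega^2\Gamma$. Since $\partial_\eta f\le\delta$ everywhere, each later increment of $\eta$ is at least $\alpha_k$ times the preceding one minus $2\omega^2\delta$. All later increments are thus at least $-N\delta$, whatever the remaining $\alpha_k$ are.

The final iterate and the final predictor therefore satisfy $\eta\ge\omega^2\Gamma-2N^2\delta=\omega^2\Gamma/2$. At both points,
$$f\ge\psi(\eta)\ge\frac{\delta\eta}2\ge\frac{\omega^6A_n^2}{16N^2}.$$
Divide by $4N^4L$ and use $A_n^2=(1+\omega^2)^n\ge e^{\omega^2T/4}$. $\Box$

**Theorem 5.3.** *There is an absolute $c_3>0$ such that*
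$$W_N\ge\frac{c_3}{N^{3/2}\sqrt{\log N}}$$
*for all $N\ge2$, $\beta\in(0,1/L)$, $\gamma\in(0,2)$ and $\alpha_0,\dots,\alpha_{N-1}\in[0,1]$. All parameters may depend on $N$.*

*Proof.* Fix $\varepsilon$ from Theorem 5.2. Constants may now depend on it. Define
$$\ell_{-1}=0,\qquad\ell_k=1+\alpha_k\ell_{k-1},\qquad M=\sigma\sum_{k<N}\ell_k.$$
Consider $f(x)=L\int_0^x\min\{s_+,1\}\,ds$ on $\mathbb R$, with $x^0=2M+2$. By induction, all query points are at least $M+1$, $\rho_k=1$ and $x^k-x^{k+1}=\sigma\ell_k$. Hence
$$W_N\ge\frac1{8(M+1)}.\tag{5.5}$$

Always $\ell_k\le N$. If $\omega\le N^{-1/2}$, then $M\le N^{3/2}/\varepsilon$, and we are done.

Otherwise let $T=\lceil40\omega^{-2}\log N\rceil$. If Theorem 5.2 applies with this $T$, it gives $W_N\ge\varepsilon/64$. If it does not, every product of $T$ consecutive $\alpha_k$ is at most $e^{-\varepsilon}$, and so
$$\ell_k=1+\alpha_k+\alpha_k\alpha_{k-1}+\cdots\le2T/\varepsilon.$$
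Combining the two bounds on $\ell_k$ gives
$$M\le\sigma N\sqrt{2NT/\varepsilon}=O\big(N^{3/2}\sqrt{\log N}\big).$$
Now apply (5.5). $\Box$

**Corollary 5.4.** *Fix $\beta$ and $\gamma$, and let $1-\alpha_k=O(1/k)$, as for Nesterov's sequence. Then there is $a>0$ with $W_N\ge e^{aN}$ for all large $N$.*

*Proof.* For a small enough $b>0$ and large $N$, the last $\lfloor bN\rfloor$ indices satisfy the hypothesis of Theorem 5.2. $\Box$

## 6. Application to sparse signal recovery

The problem tested in [7] is to minimize $f(x)=\frac12\|Ax-b\|_2^2$ subject to $\|x\|_1\le t$. Start Algorithm 1.1 at $x^0=0$ with
$$\gamma=1,\qquad\alpha_k=\frac k{k+6},\qquad\beta_k=\frac{\min\{1/5,(k+1)^{-1/2}\}}{\|A\|^2}.$$
Since $\|x^*\|_2\le t$, Theorem 3.4 shows that both algorithms produce feasible points with
$$f(p^N)-f^*\le38\|A\|^2t^2N^{-3/2}\qquad\forall N\ge1.$$
Neither averaging nor online truncation of $\alpha_k$ is needed.

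**Remark 6.1.** Our lower bounds concern the whole smooth convex class, and we do not claim that they are attained by least squares problems. They do not cover variable $\beta_k$ or inertial parameters chosen from the iterates. Whether the factor $\sqrt{\log N}$ in Theorem 5.3 can be removed remains open.
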